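\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\title{Infinite Chains of Masses and Springs:\\
Polylogarithmic Bounds on the Least Possible $\ell^\infty$ Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An infinite undamped chain of masses, joined to their nearest neighbours by linear springs, is released from rest. The displacements are stable in $\ell^2$. For equal masses and equal springs they are unstable in $\ell^\infty$, where the gain grows like $\sqrt t$. We ask whether unequal masses and springs, bounded above and away from zero, can remove the instability. They cannot: for every such chain the largest gain up to time $T$ is at least a constant times $(\log T)^{1/4500}$. They can, however, reduce it greatly. There is a chain with equal springs, and with masses as nearly equal as we please, whose gain up to time $T$ is $O((\log T)^{26})$. The best exponent of the logarithm is not determined.
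\end{abstract}

\section{Introduction}

Feintuch and Francis \cite{FF} argued that an infinite chain should be studied in $\ell^\infty$ rather than $\ell^2$, since nothing forces its distant members to start near equilibrium. Their chains consist of kinematic points. They also point to a much older model, Newton's chain of masses and springs, which is the subject of this paper. If $p_n$ is the displacement of mass $n$, the equations are
\begin{equation}\label{chain}
m_n\ddot p_n=k_n(p_{n+1}-p_n)+k_{n-1}(p_{n-1}-p_n),\qquad n\in\mathbb Z .
\end{equation}
Our only assumption is that, for some $\beta\ge1$,
\begin{equation}\label{beta}
1/\beta\le m_n\le\beta,\qquad 1/\beta\le k_n\le\beta,\qquad n\in\mathbb Z .
\end{equation}
In particular, the chain need not be spatially invariant, periodic, or random.

When the chain is released from rest, $\sum m_np_n^2$ never exceeds its initial value. That settles the stability question in $\ell^2$. The corresponding question in $\ell^\infty$ is whether the \textbf{gain}
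\[
\mu(T)=\sup\{\|p(t)\|_\infty:\ 0\le t\le T,\ \|p(0)\|_\infty\le1,\ \dot p(0)=0\}
\]
stays bounded as $T\to\infty$. The same number is the gain from initial velocities to later velocities when $p(0)=0$. Two familiar cases give opposite answers.

\begin{example}
The chain is meant to resemble a string, $p_{tt}=p_{xx}$. For a string released from rest,
\[
p(x,t)=\tfrac12[p(x-t,0)+p(x+t,0)].
\]
An impulse splits into two pulses that keep their shape, and the gain equals 1.
\end{example}

\begin{example}\label{uniform}
Take $m_n=k_n=1$. In terms of Bessel functions,
\[
p_n(t)=\sum_l J_{2l}(2t)\,p_{n-l}(0).
\]
Different frequencies now travel at different speeds, and $\mu(T)$ has order $\sqrt T$; see \cite{BTW,LM1}.
\end{example}

A designer who may choose every mass and every spring has two possible remedies. One is to cancel the dispersion, so that pulses travel as they do on the string. The other is to trap the waves, so that they hardly travel at all. We prove two results.

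First, no design satisfying (\ref{beta}) is stable. Theorem~\ref{lower} gives
\[
\mu(T)\ge c\,(\log T)^{1/4500},
\]
where $c>0$ depends only on $\beta$. A bound of the same form holds for large finite rings.

Second, trapping very nearly succeeds. For every $a\in(0,1]$, Theorem~\ref{upper} gives a chain with $k_n=1$ and $1\le m_n\le1+a$ for which
\[
\mu(T)=O\big((\log T)^{26}\big).
\]

Thus the least possible growth lies between two powers of $\log T$. We have not tried to optimize either exponent. Earlier work is discussed in Section~\ref{review}.

\section{Mathematical Preliminaries}

We write $x\lesssim y$ or $x=O(y)$ if $|x|$ is at most a constant times $y$. Unless we say otherwise, the constant depends only on $\beta$. In an equation between sequences, $O(y)$ denotes a sequence whose $\ell^1$ norm is $O(y)$.

\subsection{Spaces and the cosine operator}

We weight the $\ell^1$ norm and the inner product by the masses:
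\[
\|f\|_1=\sum m_n|f_n|,\qquad \langle f,g\rangle=\sum m_nf_n\bar g_n .
\]
The impulse $\delta_b$ equals $1/m_b$ at site $b$ and 0 elsewhere. Hence $\|\delta_b\|_1=1$ and $f=\sum m_bf_b\delta_b$. Multiplication by the indicator of a set $Y$ is denoted by $\one_Y$.

Write (\ref{chain}) as $\ddot p=-Ap$. The operator $A$ is self-adjoint and nonnegative on $\ell^2$, and its norm on $\ell^1$, $\ell^2$, and $\ell^\infty$ is at most $4\beta^2$. The solution starting from rest is $p(t)=C(t)p(0)$, where
\[
C(t)=\cos(t\sqrt A)=\sum_{j\ge0}\frac{(-t^2A)^j}{(2j)!}.
\]
A function $E$ of $A$ has the symmetric kernel $E(x,y)=(E\delta_y)_x$. Its induced norms on $\ell^1$ and $\ell^\infty$ therefore both equal
\[
\|E\|=\sup_y\|E\delta_y\|_1 .
\]
In particular $\mu(T)=\sup_{|t|\le T}\|C(t)\|$, so we may work in $\ell^1$.

The operator $C(t)$ preserves the sum $\sum m_nf_n$ and satisfies
\begin{equation}\label{dal}
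2C(\tau)C(s)=C(s+\tau)+C(s-\tau).
\end{equation}
Put $V=8\beta$. Only the terms of the series with $j\ge\rho$ reach distance $\rho$, and the $j$th term has norm at most $(\e\beta|t|/j)^{2j}$. Consequently
\begin{equation}\label{speed}
\|\one_{\{|n-b|\ge\rho\}}C(t)\delta_b\|_1\le\e^{-\rho}\qquad\text{if }\rho\ge\max(1,V|t|).
\end{equation}
Since $C(t)$ is a contraction on $\ell^2$, it follows from (\ref{speed}) and Cauchy--Schwarz that
\begin{equation}\label{root}
\|C(t)\|\lesssim1+\sqrt{|t|}.
\end{equation}

\subsection{A pointwise bound on the resolvent}

In a chain, a bound on the norm of the resolvent gives a bound on each entry away from the diagonal.

\begin{lemma}\label{offdiag}
Let $\omega\in\mathbb R$, $L>0$, $z=\omega+\ii/L$, and
\[
E=\frac1L\int_0^\infty\e^{\ii zt}C(t)\,dt .
\]
If $\|E\|\le2K$ with $K\ge1$, then $|E(x,y)|\lesssim K^2L/|x-y|^2$ for $x\ne y$.
\end{lemma}

\begin{proof}
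We have $(A-z^2)E=-(\ii z/L)I$. Thus $u=E\delta_x$ satisfies $\|u\|_1\le2K$ and $\|Au\|_1\le3K|z|^2$. Let $F_n=k_n(u_{n+1}-u_n)$, so that $F_n-F_{n-1}=-m_n(Au)_n$. For an integer $l\ge1$, compare each $F_{n+j}$ with $F_n$ in the identity
\[
u_{n+l}-u_n=\sum_{0\le j<l}F_{n+j}/k_{n+j}.
\]
Summing over $n$ gives
\[
\sum|F_n|\lesssim l^{-1}\|u\|_1+(l-1)\|Au\|_1 .
\]
With $l=\lceil1/|z|\rceil$, the right side is $O(K|z|)$. Define $u'$ and $F'$ in the same way from $\delta_y$.

Suppose $x<y$. The Wronskian $F_nu'_n-F'_nu_n$ vanishes at $-\infty$ and changes only at $x$ and $y$. For $x\le n<y$ its modulus is $|z||E(x,y)|/L$. For some $n$ in this range, the four numbers $|u_n|$, $|u'_n|$, $|F_n/z|$, $|F'_n/z|$ are all $O(K/(y-x))$. Evaluating the Wronskian there proves the lemma.
\end{proof}

\subsection{Three standard facts}

The constants in this subsection are absolute.

The Hardy--Littlewood maximal inequality says that, for an integrable function $\Pi\ge0$, the set of $s$ such that $d^{-1}\int_s^{s+d}\Pi\ge y$ for some $d>0$ has measure $O(y^{-1}\int\Pi)$.

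Let $h(s)=\sum w_j/(e_j-s)$ be a finite sum with real $w_j,e_j$. The inequality of Boole and Loomis \cite{Lo} says that $\{|h|>y\}$ has measure $O(y^{-1}\sum|w_j|)$. Hence, if $s$ is uniformly distributed on an interval of length $a$,
\begin{equation}\label{boole}
\EE|h(s)|^{1/2}\lesssim\Big(a^{-1}\sum|w_j|\Big)^{1/2}.
\end{equation}

Finally, let $h$ be smooth with compact support. The Helffer--Sj\"ostrand formula \cite{Da} gives a function $h^\sharp$, supported where $\mathrm{Re}\,\zeta\in\operatorname{supp}h$ and $|\mathrm{Im}\,\zeta|\le1$, such that
\begin{equation}\label{HS}
h(A)=\int_{\mathbb C}h^\sharp(\zeta)(A-\zeta)^{-1}d^2\zeta,\qquad
|h^\sharp(\zeta)|\lesssim\|h\|_{C^3}|\mathrm{Im}\,\zeta|^2 .
\end{equation}

\section{Every Chain Is Unstable}

\begin{theorem}\label{lower}
For every $\beta\ge1$ there is $c>0$ such that every chain (\ref{chain}) satisfying (\ref{beta}) has
\[
\mu(T)\ge c\,(\log T)^{1/4500},\qquad T\ge2 .
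\]
In particular, every such chain has a solution with $p(0)\in\ell^\infty$ and $\dot p(0)=0$ that is unbounded in $\ell^\infty$.
\end{theorem}

The last assertion follows from the first by the uniform boundedness principle. To prove the first, let $K$ be a positive integer and assume
\begin{equation}\label{hyp}
\|C(t)\|\le K\qquad\text{for }|t|\le\exp(K^{4500}).
\end{equation}
Since $\mu\ge1$, it is enough to reach a contradiction when $K$ is sufficiently large in terms of $\beta$. We assume throughout the proof that it is.

The idea is as follows. A solution with bounded $\ell^1$ norm cannot split or turn on very many different scales. On a suitable scale, therefore, an impulse is a sum of narrow pulses moving along straight lines. Some of these pulses are fast and contain the frequency zero. We show that their content at frequency $\omega$ cannot pass from large to small as $\omega$ increases. This contradicts the Riemann--Lebesgue lemma.

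The parameters are
\[
W=10^6V,\quad\varepsilon=K^{-60},\quad\theta=\varepsilon^3,\quad N=\theta^{-3},\quad J=\theta^{-12},\quad T_0=N^{3J^2}.
\]
Since $\log T_0^2\le\theta^{-25}=K^{4500}$, the bound (\ref{hyp}) holds for $|t|\le T_0^2$.

\subsection{On most scales a solution moves along straight lines}

Call the pair $(x,t)$ \textbf{regular at scale} $S$ if, for every interval $Q$ of length $10WS$, there is an affine function $y(s)$ with $|y'|\le W$ such that
\[
\|\one_{\{n\in Q:\,|n-y(s)|>\theta S\}}C(s)\delta_x\|_1\le\theta\qquad\text{for }|s-t|\le S .
\]

\begin{lemma}\label{regular}
Choose $i$ and $j$ uniformly from $\{1,\dots,J\}$ and choose $t$ uniformly from $[0,T_0]$, all independently. Put $S=\theta N^{2iJ+j}$. For each $x$, the pair $(x,t)$ is regular at scale $S$ outside an event of probability at most $5\theta$. The same is true if $t$ is uniform on $[0,2T_0]$.
\end{lemma}

\begin{proof}
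Let $f(s)=C(s)\delta_x$, and call $M(s,Y)=\|\one_Yf(s)\|_1$ the weight of $Y$ at time $s$. By (\ref{dal}),
\[
f(s)=2C(\tau)f(s+\tau)-f(s+2\tau).
\]
If $Y^\rho$ is the $\rho$-neighbourhood of $Y$ and $\rho\ge\max(1,V|\tau|)$, then (\ref{speed}) gives
\begin{equation}\label{three}
M(s,Y)\le2K\,M(s+\tau,Y^\rho)+M(s+2\tau,Y)+2K\e^{-\rho}.
\end{equation}
Put $\kappa=\theta^3$ and $\kappa'=\kappa/(4K)^3$. For given $i$, put $w=N^{2iJ}$, $D=wN^J$, $R=ND$, and
\[
\Pi_i(s)=\sum_{w\le|n-n'|\le2R}m_nm_{n'}|f_n(s)||f_{n'}(s)| .
\]
The ranges of summation are disjoint for different $i$, so $\sum_i\Pi_i\le K^2$. Call $s\in[0,2T_0]$ \emph{crowded} if
\[
\frac1d\int_s^{s+d}\Pi_i\ge\frac{\kappa'^2}{W}\qquad\text{for some }d\in(0,R].
\]
By the maximal inequality, the measure of the crowded times, summed over $i$, is $O(K^8\theta^{-6}T_0)$.

A \emph{lump} is a triple $(s,y,r)$ such that $s\in[0,2T_0]$ is not crowded, $w\le r\le D$, and $M(s,[y-r,y+r])\ge\kappa$.

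\medskip\noindent
\emph{Step 1: Nearby lumps.} We claim that two lumps with $d=|y_1-y_2|\le R$ satisfy
\begin{equation}\label{cone}
d\le W|s_1-s_2|+10(r_1+r_2).
\end{equation}
Suppose not. For $l=1,2$, call a time \emph{$l$-dark} if the weight within $d/4$ of $y_l$ is then at most $\kappa'$. Put $\tau_1=d/(60V)$ and $\tau_0=2^{-10}\tau_1$.

For $0<\tau\le\tau_1$, at most one of the times $s_l+2\tau$, $s_l+3\tau$, $s_l+4\tau$ is $l$-dark. Indeed, any two of them are consecutive terms of an arithmetic progression starting at $s_l$, with step $\tau$ or $2\tau$. If both were dark, at most three applications of (\ref{three}) with $\rho=d/30$ would bound the weight within $d/10$ of $y_l$ at time $s_l$ by $(3K)^3\kappa'<\kappa$. This is impossible because $r_l<d/10$.

Integrate this statement against $d\tau/\tau$ over $[\tau_0,\tau_1]$. We find that the $u\in[4\tau_0,2\tau_1]$ for which $s_l+u$ is $l$-dark have $du/u$-measure at most $\frac{10}3\log2$.

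Now $|s_1-s_2|\le d/W\le\tau_0/10$. Therefore the $u\in[5\tau_0,\tau_1]$ for which $s_1+u$ is 1-dark or 2-dark have $du/u$-measure at most $6.8\log2$. The whole interval has $du/u$-measure greater than $7.6\log2$. The remaining $u$ thus have Lebesgue measure at least $2\tau_0\ge d/W$, and for each of them $\Pi_i(s_1+u)\ge\kappa'^2$. So $s_1$ is crowded, a contradiction.

\medskip\noindent
\emph{Step 2: Lipschitz curves.} Divide the time axis into windows of length $D$, starting at 0, and consider the lumps in one window. By (\ref{cone}), two of their centres are either within $(W+20)D<R/2$ or more than $R$ apart. Hence the lumps fall into classes that are more than $R$ apart.

There are $O(K^2/\kappa)$ classes. To see this, take a lump $(s,y,r)$ from each class and integrate (\ref{three}) over $0\le\tau\le D$, with $\rho=VD$. The weight within $(V+1)D$ of $y$, integrated over this window and the next two, is at least $\kappa D/(6K)$. The sum of these integrals over all classes is at most $3DK$.

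For each class define
\[
\gamma(u)=\inf\{y+10r+W|u-s|:(s,y,r)\text{ in the class}\}.
\]
This function is $W$-Lipschitz. By (\ref{cone}), every lump in the class satisfies $|y-\gamma(s)|\le10r$.

\medskip\noindent
\emph{Step 3: Straightness.} For $0\le l\le J$, partition each window into intervals of length $wN^l$. Let $v_l$ be the conditional expectation of $\gamma'$ with respect to this partition. The differences $v_l-v_{l-1}$ are orthogonal, so their mean squares over the window sum to at most $W^2$.

Let $\Delta$ be the interval of level $j$ containing $t$. Note that $S=\theta|\Delta|$. We discard three events.
\begin{enumerate}
\item For some class, the mean of $|v_j-v_{j-1}|^2$ over $\Delta$ exceeds $\theta^6$.
\item The crowded times in $\Delta$ have measure greater than $\theta^3|\Delta|$.
\item The point $t$ is within $2S$ of an end of $\Delta$.
\end{enumerate}
By Markov's inequality the first two have probability $O(K^8\theta^{-9}/J)=O(K^8\theta^3)$. The third has probability $4\theta$. The total is at most $5\theta$.

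Put $r=\theta S/100$, so that $w\le r\le D$. Outside these events, each $\gamma$ differs from its chord on $\Delta$ by at most $(\theta^3+2W/N)|\Delta|\le r$.

\medskip\noindent
\emph{Step 4: Regularity.} Given $Q$, the lumps in the window that are centred in $Q^r$ belong to at most one class. Let $y(s)$ be the chord of its curve on $\Delta$, or any constant if there are no such lumps.

Let $s\in\Delta$ be uncrowded. The set $\{n\in Q^r:|n-y(s)|>11r\}$ is covered by $O(1/\theta)$ intervals of radius $r$ centred in that set. None of them gives a lump, so the set has weight $O(\kappa/\theta)=O(\theta^2)$.

Now let $s$ be any time with $|s-t|\le S$. The crowded times in $\Delta$ have measure at most $\theta^2S$. Hence there is $\tau\in[0,r/W]$ for which $s+\tau$ and $s+2\tau$ are both uncrowded. Apply (\ref{three}) with $\rho=r$ and $Y=\{n\in Q:|n-y(s)|>100r\}$. The result is $M(s,Y)=O(K\theta^2)$, which is at most $\theta$.
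\end{proof}

\subsection{An impulse is a sum of pulses}

For a given scale $S$, a \textbf{pulse} at site $b$ with speed $v\in[0,W]$ is a measurable function $g$ from $[-S,S]$ to the real sequences such that
\begin{itemize}
\item[(P1)] $\|g(s)\|_1\le K$, and $g(s)$ is supported within $\varepsilon S$ of $b+vs$;
\item[(P2)] $\|2C(\tau)g(s)-g(s+\tau)-g(s-\tau)\|_1\le\varepsilon$ whenever $|s|+|\tau|\le S$.
\end{itemize}
Call $b$ \textbf{decomposable} if there are finitely many pulses $g$ at $b$, and real numbers $c_g$, with
\begin{equation}\label{decomp}
\Big\|\delta_b-\sum c_g\,g(0)\Big\|_1\le\varepsilon,\qquad\sum|c_g|\le3K .
\end{equation}

\begin{lemma}\label{pulses}
There are a scale $S\in[N,T_0]$ and an interval of $S$ sites of which all but at most $\varepsilon S$ are decomposable.
\end{lemma}

\begin{proof}
The identity $I=2C(t)^2-C(2t)$ gives
\begin{equation}\label{sum}
\delta_b=\sum_x2m_xC(t)(x,b)\,C(t)\delta_x-C(2t)\delta_b .
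\end{equation}
This expresses $\delta_b$ as a combination of the vectors $C(t)\delta_x$ and $C(2t)\delta_b$. The coefficients have total modulus at most $3K$.

Choose $S$ and $t\in[0,T_0]$ as in Lemma~\ref{regular}. Let $e(b)$ be the total modulus of the coefficients whose pair, $(x,t)$ or $(b,2t)$, is not regular. Average $e(b)$ over an interval of $H=\lceil V\rceil T_0$ sites. By (\ref{speed}), the $x$ farther than $H$ from this interval contribute at most $2\e^{-H}$. For each of the other $3H$ values of $x$, use Lemma~\ref{regular} and the bound $\sum_b|C(t)(x,b)|\le\beta K$. The lemma also applies to $(b,2t)$. So the expected average is $O(K\theta)$.

Since $S$ divides $H$, we can fix $S$, $t$, and an interval of $S$ sites on which the average of $e(b)$ is $O(K\theta)$. At all but $O(K^2\varepsilon^2S)\le\varepsilon S$ of these sites we have $Ke(b)\le\varepsilon/2$. We show that such a site $b$ is decomposable.

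Take $Q=[b-5WS,b+5WS]$. Each regular term of (\ref{sum}) comes with a solution $f(s)$, equal to $C(t+s)\delta_x$ or $C(2t+s)\delta_b$, and a line $y(s)$ for $|s|\le S$. Put
\[
g(s)=\one_{\{|n-y(s)|\le\theta S\}}f(s).
\]
By averaging, there is $r\in[\varepsilon S/4,\varepsilon S/2]$ such that the terms with $\big||y(0)-b|-r\big|\le\theta S$ have coefficients of total modulus $O(K\theta/\varepsilon)$.

Multiply (\ref{sum}) by $\one_{[b-r,b+r]}$. The left side is unchanged. The irregular terms contribute at most $\varepsilon/2$, and the terms just singled out contribute $O(K^2\varepsilon^2)$. In every other term the restricted vector is within $\theta$ of $g(0)$ if $|y(0)-b|<r$, and within $\theta$ of 0 otherwise. Keep the terms with $|y(0)-b|<r$ and drop a small tail to make the sum finite. This gives (\ref{decomp}).

The retained functions $g$ satisfy (P1), after reversing time if the slope is negative. To check (P2), write $f(s)$ as the sum of $g(s)$, a sequence of norm at most $\theta$, and a sequence supported outside $Q$. By (\ref{dal}), the expression in (P2) vanishes for $f$. By (\ref{speed}), its norm for $g$ is therefore at most $(2K+2)\theta+2K\e^{-WS}$ on $\{|n-b|\le3WS\}$. Outside this set $g(s\pm\tau)$ vanishes and $2C(\tau)g(s)$ has norm at most $2K\e^{-WS}$. The total is less than $\varepsilon$.
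\end{proof}

\subsection{The frequency content of the fast pulses}

Put $h=K^{20}$ and $L=S/h^2$. Inside the interval of Lemma~\ref{pulses} take an interval $I_0$ of length $6WL$. Fix a decomposition (\ref{decomp}) at each of its decomposable sites.

The range $[K^{-2},2K^{-2}]$ contains $K^{18}$ disjoint open intervals of length $1/h$. Choose one, $(v_*-1/h,v_*)$, such that the pulses with speeds in it have $\sum|c_g|=O(K^{-17}L)$, the sum being over all these decompositions. Call those pulses \emph{intermediate}. Call a pulse \emph{fast} if $v\ge v_*$ and \emph{slow} if $v\le v_*-1/h$.

Let $Z$ be the set of sites in $I_0$ that are not decomposable, or whose intermediate pulses have $\sum|c_g|>K^{-3}$. Then
\begin{equation}\label{Z}
|Z|\lesssim K^{-14}L .
\end{equation}
Let $\mathcal G$ be the finite set of fast pulses in the chosen decompositions. For a frequency $\omega$ and an integer $l$ with $|l|\le2h$, define
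\[
\hat g_l=\frac1L\int_{lL}^{(l+1)L}\e^{\ii\omega s}g(s)\,ds,\qquad
\nu(\omega)=\max_{g\in\mathcal G,\ |l|\le2h}\|\hat g_l\|_1 .
\]

\begin{lemma}\label{zero}
The set $\mathcal G$ is not empty, and $\nu(0)\ge1/(5K)$.
\end{lemma}

\begin{proof}
Take a decomposable $b\in I_0$. By (\ref{decomp}), one of its pulses has $|\alpha|\ge1/(4K)$, where $\alpha=\sum m_ng_n(0)$.

Let $q$ solve $(Aq)_n=-1$ for all $n$, with $q_b=q_{b+1}=0$. Summing twice gives $|q_n|\lesssim(n-b)^2$. Since $A^2q=0$, the series for $C(S)$ gives
\[
\langle C(S)g(0),q\rangle=\langle g(0),q\rangle+\alpha S^2/2 .
\]
Estimate the left side by (P1) and (P2) within distance $2WS$ of $b$, and by (\ref{speed}) farther away. We obtain $|\alpha|\lesssim K(v+\varepsilon)^2+\varepsilon$. Hence $v\gtrsim1/K$, and $g$ is fast.

Because $C(s)$ preserves $\sum m_nf_n$, property (P2) shows that $\|\hat g_0+\hat g_{-1}\|_1\ge2|\alpha|-\varepsilon$ when $\omega=0$.
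\end{proof}

\begin{lemma}\label{forbidden}
There is no $\omega\in\mathbb R$ with $\nu(\omega)=K^{-3}$.
\end{lemma}

\begin{proof}
Suppose there is. Let $g$ attain the maximum, and let it have site $b$ and speed $v$.

We shall use the following consequence of (P1). If $|\chi|\le1$ and $\Delta\subset[-S,S]$ is an interval, then
\begin{equation}\label{cut}
\one_{b+v\Delta}\,\frac1L\int_{-S}^S\chi(s)g(s)\,ds=\frac1L\int_\Delta\chi(s)g(s)\,ds+O(K^{-17}).
\end{equation}
Indeed, only times within $\varepsilon S/v\le K^{-18}L$ of an end of $\Delta$ contribute to the difference.

\medskip\noindent
\emph{Step 1: The vectors $\hat g_l$ have comparable norms.} By (P2),
\[
2C(jL)\hat g_l=\e^{-\ii\omega jL}\hat g_{l+j}+\e^{\ii\omega jL}\hat g_{l-j}+O(\varepsilon)
\]
for $|l|\le2h$ and $|j|\le4h$, where the definition of $\hat g$ is extended to these indices. For $j\ne0$ the two terms on the right have disjoint supports. Choosing $l+j$ to be the maximizing index, we get
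\begin{equation}\label{comparable}
\tfrac13K^{-4}\le\|\hat g_l\|_1\le K^{-3},\qquad|l|\le2h .
\end{equation}
The site $b$ is at distance at least $3WL$ from one end of $I_0$. So we can fix $l\in\{1,-2\}$ such that $\sigma=\hat g_l$ is supported in $I_0$.

\medskip\noindent
\emph{Step 2: The vector $\sigma$ is small on $Z$.} Let $E$ be the operator of Lemma~\ref{offdiag}. Use (\ref{hyp}) up to time $T_0^2$ and (\ref{root}) afterwards. Since $L\le T_0$, this gives $\|E\|\le2K$. It also shows that the times beyond $S=h^2L$ contribute $O(\varepsilon)$ to $Eg(0)$. By (P2), therefore,
\[
2Eg(0)=\frac1L\int_{-S}^S\e^{\ii\omega|s|}\e^{-|s|/L}g(s)\,ds+O(\varepsilon).
\]
Suppose $l=1$. Apply (\ref{cut}) with $\Delta=[L,2L]$, and then multiply the $n$th component by $\e^{|n-b|/(vL)}$. On the support of $g(s)$ this factor is $\e^{|s|/L}(1+O(K^{-18}))$. We find that $\sigma$ equals a bounded sequence times $\one_{b+v\Delta}Eg(0)$, up to $O(K^{-17})$. If $l=-2$, do the same with $\Delta=[-2L,-L]$ and the complex conjugate of $Eg(0)$.

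The distance from $b+v\Delta$ to the support of $g(0)$ is at least $L/(2K^2)$. By Lemma~\ref{offdiag}, every component of $Eg(0)$ in $b+v\Delta$ is $O(K^7/L)$. With (\ref{Z}) this gives
\begin{equation}\label{smallZ}
\|\one_Z\sigma\|_1\lesssim K^{-7}.
\end{equation}

\medskip\noindent
\emph{Step 3: Propagating $\sigma$ as a whole.} Put
\[
F=\frac1{2L}\int_{hL}^{(h+2)L}\e^{\ii\omega\tau}C(\tau)\,d\tau,\qquad
\Delta'=[(l+h+1)L,(l+h+2)L],\qquad Y=b+v\Delta' .
\]
By (P2),
\[
F\sigma=\frac1{4L^2}\int_{hL}^{(h+2)L}\!\!\int_{lL}^{(l+1)L}\e^{\ii\omega(s+\tau)}[g(s+\tau)+g(s-\tau)]\,ds\,d\tau+O(\varepsilon).
\]
The terms $g(s-\tau)$ vanish on $Y$. Each time in $\Delta'$ equals $s+\tau$ for a set of $s$ of measure $L$. Hence (\ref{cut}) gives
\[
\one_YF\sigma=\tfrac14\hat g_{l+h+1}+O(K^{-17}).
\]
By (\ref{comparable}),
\begin{equation}\label{big}
\|\one_YF\sigma\|_1\ge K^{-4}/13 .
\end{equation}

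\medskip\noindent
\emph{Step 4: Propagating $\sigma$ one site at a time.} Let $b'\notin Z$ lie in the support of $\sigma$, and let $f$ be a pulse in its decomposition. By (P2), and since $f$ is real,
\[
Ff(0)=\tfrac14\Big(\hat f_h+\hat f_{h+1}+\overline{\hat f_{-h-1}}+\overline{\hat f_{-h-2}}\Big)+O(\varepsilon).
\]
If $f$ is fast, the main term has norm at most $\nu(\omega)=K^{-3}$. If $f$ is intermediate, it has norm at most $K$. If $f$ is slow, it vanishes on $Y$, because its support is within
\[
(v_*-1/h)(h+2)L+\varepsilon S<v_*hL-\varepsilon S\le\operatorname{dist}(b',Y)
\]
of $b'$. Now (\ref{decomp}) and the definition of $Z$ give $\|\one_YF\delta_{b'}\|_1\lesssim K^{-2}$.

Write $\sigma=\sum m_{b'}\sigma_{b'}\delta_{b'}$, and use $\|F\|\le K$ for the sites in $Z$. By (\ref{comparable}) and (\ref{smallZ}),
\[
\|\one_YF\sigma\|_1\lesssim K^{-2}\|\sigma\|_1+K\|\one_Z\sigma\|_1\lesssim K^{-5}.
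\]
This contradicts (\ref{big}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
The set $\mathcal G$ is finite, and each of its pulses is a bounded measurable function with values in a finite-dimensional space. So $\nu$ is continuous, and $\nu(\omega)\to0$ as $\omega\to\infty$ by the Riemann--Lebesgue lemma. By Lemma~\ref{zero}, $\nu$ must take the value $K^{-3}$. This contradicts Lemma~\ref{forbidden}, so (\ref{hyp}) is false.
\end{proof}

\subsection{Finite rings}

The instability is also present in large finite systems. Take a ring of $P\ge6V$ masses satisfying (\ref{beta}), and repeat it to form an infinite chain. The kernel for the ring is the periodization of the kernel for the chain. By (\ref{speed}), the ring's gain at a time $t\le P/(3V)$ is at least $\|C(t)\|-2\e^{-P/3}$. Thus, whatever its masses and springs, the ring amplifies some initial displacement by a factor $\gtrsim(\log P)^{1/4500}$ by time $P/(3V)$.

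\section{A Nearly Stable Chain}

\begin{theorem}\label{upper}
For every $a\in(0,1]$ there are masses $m_n\in[1,1+a]$ and a constant $c_a$ such that the chain with these masses and with $k_n=1$ has
\[
\mu(T)\le c_a(\log T)^{26},\qquad T\ge2 .
\]
\end{theorem}

We shall fill the chain with mirrors for all frequencies. They will be strong enough that, up to time $T$, a wave travels a number of wavelengths bounded by a power of $\log T$.

\subsection{Blocks and their leakage}

A \textbf{block} is a finite list $B=(m_1,\dots,m_P)$ of masses, all at least 1. The block $sB$ has each mass multiplied by $s$. Consider the tridiagonal matrix with diagonal entries $2-\lambda m_n$ and off-diagonal entries $-1$. For its restriction to an interval $I$, let $D_I(\lambda)$ be the determinant and let $G_I(x,y)$ be the entries of the inverse. We put $D_\emptyset=1$.

The \textbf{leakage} of $B$ is
\[
X_B(\lambda)=\min_I|D_I(\lambda)|^{-1},
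\]
the minimum being over all subintervals of $[1,P]$, including the empty one. Thus $X_B\le1$ and $X_{sB}(\lambda)=X_B(s\lambda)$. Extending a block cannot increase its leakage.

The transfer matrix $M_B(\lambda)$ is the ordered product of the matrices
$\left[\begin{smallmatrix}2-\lambda m_n&-1\\1&0\end{smallmatrix}\right]$.
For $P\ge2$ its trace is $D_{[1,P]}-D_{[2,P-1]}$, so $X_B\le2/|\tr M_B|$. Consequently, if $B$ consists of $r$ copies of a cell whose transfer matrix has spectral radius $\e^\xi>1$, then
\begin{equation}\label{repeat}
X_B(\lambda)\le2\e^{-r\xi}.
\end{equation}

Let $I=[p,q]$ and $p\le x\le c<y\le q$. Cutting the bond from $c$ to $c+1$ gives the resolvent identities
\begin{equation}\label{split}
G_I(x,y)=G_I(x,c)\,G_{[c+1,q]}(c+1,y)=G_{[p,c]}(x,c)\,G_I(c+1,y).
\end{equation}
Also $G_{[c,d]}(c,d)=1/D_{[c,d]}$. Hence, for $x<c\le d<y$,
\begin{equation}\label{through}
G_I(x,y)=G_I(x,c-1)\,\frac1{D_{[c,d]}}\,G_{[c,q]}(d+1,y).
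\end{equation}
The formula also holds if $x=c=p$ or $y=d=q$, with the corresponding outer factor omitted. For nonreal $\lambda$ the interval $I$ may be infinite.

\subsection{A mirror for long waves}

To a long wave, a block looks like a piece of uniform string. We can therefore build a mirror for long waves out of blocks that are already mirrors for short ones.

\begin{lemma}\label{stack}
There is an absolute constant $c_0\in(0,1)$ with the following property. Let $B$ have length $P$ and masses in $[1,2]$. Let $0<a\le1$, $\gamma\ge1$, and $0<\omega_-<\omega_+\le c_0a^2/P$. Then there is a concatenation $B'$ of copies of $B$ and $(1+a)B$, of length $O(\gamma a^{-3}/\omega_-)$, such that
\[
X_{B'}(\omega^2)\le\e^{-\gamma},\qquad\omega_-\le\omega\le\omega_+ .
\]
\end{lemma}

\begin{proof}
All constants here are absolute. Put $H_m=\left[\begin{smallmatrix}0&1\\-m&0\end{smallmatrix}\right]$. In the coordinates $(u_n,(u_n-u_{n-1})/\omega)$, the transfer matrix of one mass $m$ at $\lambda=\omega^2$ is $I+\omega H_m+O(\omega^2)$. The matrix of $B$ is therefore $\exp(\omega PH_{\bar m})+O(\omega^2P^2)$, where $\bar m$ is the mean mass. The matrix of $l$ copies is $\exp(l\omega PH_{\bar m})+O(\omega P)$ as long as $l\omega P\le4$.

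Fix $\bar\omega\in[\omega_-,\omega_+]$, and choose $l$ with $l\bar\omega P\sqrt{\bar m}=\pi/2+O(\bar\omega P)$. For $|\omega/\bar\omega-1|\le c_0a^2$, the matrix of $l$ copies is
\[
\begin{bmatrix}0&\bar m^{-1/2}\\-\bar m^{1/2}&0\end{bmatrix}+O(c_0a^2).
\]
Form a cell from this run followed by the analogous run of copies of $(1+a)B$. Its trace is
\[
-(1+a)^{1/2}-(1+a)^{-1/2}+O(c_0a^2).
\]
For small $c_0$ the modulus is at least $2+a^2/10$, so the spectral radius is at least $\e^{a/4}$. By (\ref{repeat}), a row of $\lceil8\gamma/a\rceil$ cells has leakage at most $\e^{-\gamma}$. Its length is $O(\gamma/(a\bar\omega))$.

Concatenate these rows for all $\bar\omega=\omega_-(1+c_0a^2)^j\le\omega_+$, $j\ge0$. Summing the geometric series gives the stated length.
\end{proof}

\subsection{Strengthening a mirror}

Identical mirrors placed in a row transmit waves at their common resonances. We avoid this by detuning the copies at random.

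\begin{lemma}\label{thick}
Let $B$ have length $P\ge2$, let $a,\lambda_0\in(0,1]$, and let $r\ge12$ be an integer. Let $B'$ be the concatenation of $s_1B,\dots,s_{2r}B$, where the $s_j$ are independent and uniform on $[1,1+a]$. Then, with an absolute constant $c_1$,
\[
\EE\int_{\lambda_0}^\infty X_{B'}\,d\lambda\le\Big(\frac{c_1P^2}{a\lambda_0}\,\Lambda^{1/6}\Big)^r,
\qquad\text{where }\Lambda=\int_{\lambda_0}^\infty X_B\,d\lambda .
\]
\end{lemma}

\begin{proof}
Fix $\lambda\ge\lambda_0$. All the inverses below exist almost surely. Let $x,y\in I$ lie in the $j$th copy, and fix all the scalings except $s_j$. Eliminate the sites of $I$ outside that copy by a Schur complement. Then $G_I(x,y)$ is an entry of $(H-\lambda s_j\operatorname{diag}m)^{-1}$, where $H$ is real, symmetric, and independent of $s_j$. Since $m\ge1$, diagonalizing gives
\[
G_I(x,y)=\sum_l\frac{w_l}{e_l-s_j},\qquad\sum|w_l|\le1/\lambda .
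\]
By (\ref{boole}),
\begin{equation}\label{apriori}
\EE_{s_j}|G_I(x,y)|^{1/2}\lesssim(a\lambda_0)^{-1/2}.
\end{equation}

Consider the first copy. Apply (\ref{through}) to a subinterval attaining its leakage. This gives
\[
|G_{[1,P]}(1,P)|=X_B(s_1\lambda)\,|G'|\,|G''| ,
\]
where each of $G'$, $G''$ is either 1 or an entry covered by (\ref{apriori}). If the subinterval is empty, take $G'=G_{[1,P]}(1,P)$ and $G''=1$. There are at most $P^2$ possible pairs $(G',G'')$. Sum over them and apply H\"older's inequality with three equal exponents. Since $\EE X_B(s_1\lambda)\le\Lambda/(a\lambda)$, we get
\[
\EE|G_{[1,P]}(1,P)|^{1/6}\lesssim P^2(a\lambda_0)^{-1/2}\Lambda^{1/6}(\lambda_0/\lambda)^{1/6}.
\]

Now let $q=2rP$. By (\ref{split}),
\[
G_{[1,q]}(1,q)=G_{[1,P]}(1,P)\;G_{[1,q]}(P+1,2P)\;G_{[2P+1,q]}(2P+1,q).
\]
Only the middle factor depends on $s_2$, and the outer two are independent. Average over $s_2$ first, using (\ref{apriori}). Then repeat the argument on the last factor, until all $r$ pairs of copies are used. Because $X_{B'}\le\min(1,|G_{[1,q]}(1,q)|)$, the result is
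\[
\EE X_{B'}(\lambda)\le\EE|G_{[1,q]}(1,q)|^{1/6}\le\Big(\frac{c_1P^2}{a\lambda_0}\Lambda^{1/6}\Big)^r(\lambda_0/\lambda)^{r/6}.
\]
The integral of the last factor over $[\lambda_0,\infty)$ is at most 1.
\end{proof}

\subsection{Construction of the chain}

Fix $a$ as in Theorem~\ref{upper}. Constants in this subsection may depend on $a$, but not on the large integer $\Gamma$. Put $a_j=a/(6j^2)$ and $r_j=\Gamma j^{12}$. We construct blocks $B_j$ of lengths $P_j$, starting from $B_0=(1)$. Write
\[
\omega_j=c_0a_{j+1}^2/P_j,\qquad\gamma_{ij}=\Gamma j^2(P_j/P_{i+1})^{1/2}\quad(0\le i<j).
\]
The blocks will satisfy $2\le P_1\lesssim\Gamma$ and, for $j\ge1$,
\begin{gather}
2r_jP_j\le P_{j+1}\lesssim r_jP_j,\label{lengths}\\
\int_{\omega_i^2}^\infty X_{B_j}\,d\lambda\le\e^{-\gamma_{ij}}\qquad(0\le i<j).\label{strength}
\end{gather}

\medskip\noindent
\emph{The first block.} For each $\lambda>0$ there is a cell with masses in $[1,1+a_1]$ whose transfer matrix has trace of modulus greater than 2. If $\lambda(1+a_1)>4$, one mass will do. Otherwise, let $M_1,M_2$ be the transfer matrices of the single masses $1$ and $1+a_1/2$. Both are conjugate to rotations, so each has positive powers arbitrarily close to its inverse. Moreover
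\[
\tr(M_1M_2M_1^{-1}M_2^{-1})=2+(\lambda a_1/2)^2>2 .
\]
Replacing the inverses by such powers gives the cell.

By compactness, finitely many cells serve for all $\lambda\in[\omega_0^2,5]$, with a uniform lower bound on $\xi$ in (\ref{repeat}). For $\lambda\ge5$, the determinant recursion gives $X_B\le(\lambda-3)^{-P}$ for every block of length $P$. Repeat each cell a sufficiently large constant times $\Gamma$ times, and concatenate. This gives $B_1$ satisfying (\ref{strength}).

\medskip\noindent
\emph{The inductive step.} The block $B_{j+1}$ has two parts.

The first part consists of $2r_j$ scaled copies of $B_j$, as in Lemma~\ref{thick} with $a_j$ in place of $a$. We apply that lemma with each $\lambda_0=\omega_i^2$, $i<j$. Some choice of the scalings makes all $j$ integrals at most $j$ times the bounds on their expectations.

The second part is the mirror of Lemma~\ref{stack} made from $B_{j-1}$ and $(1+a_j)B_{j-1}$. We take the frequency range $[\omega_j,\omega_{j-1}]$ and $\gamma=\Gamma(j+1)^2+1$. Its length is
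\[
O(\Gamma j^2a_j^{-3}/\omega_j)=O(r_jP_j).
\]
This proves (\ref{lengths}).

To check (\ref{strength}), first let $i<j$. By (\ref{lengths}),
\[
\log\frac{c_1P_j^2}{a_j\omega_i^2}\lesssim j\log(\Gamma j).
\]
For large $\Gamma$ the left side is at most $\gamma_{ij}/12$, uniformly in $i$ and $j$. Also $\gamma_{i,j+1}\lesssim r_j^{1/2}\gamma_{ij}$. Thus, again for large $\Gamma$, the first part ensures that
\[
\int_{\omega_i^2}^\infty X_{B_{j+1}}\,d\lambda\le j\,\e^{-r_j\gamma_{ij}/12}\le\tfrac12\e^{-\gamma_{i,j+1}} .
\]
For $i=j$, split the integral at $\omega_{j-1}^2$. The second part bounds the integral below this point by $\frac12\e^{-\Gamma(j+1)^2}$. The case $i=j-1$ gives the same bound above it. This completes the induction, and we now fix $\Gamma$.

\medskip\noindent
\emph{The infinite chain.} All masses lie between 1 and $(1+a_1)\prod(1+a_j)\le1+a$. For $l\ge j\ge1$, the block $B_l$ is a concatenation of scaled copies of $B_j$ and $B_{j+1}$, and $B_{j+1}$ contains a scaled copy of $B_j$. Hence the periodic repetition of $B_l$ has the following property:
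\begin{equation}\label{dense}
\text{any $2P_{j+1}$ consecutive sites contain a block $sB_j$ with $1\le s\le2$.}
\end{equation}
This property is preserved under componentwise limits. Let $(m_n)$ be a componentwise limit of a subsequence of these periodic chains as $l\to\infty$. It satisfies (\ref{dense}) for every $j\ge1$.

\subsection{The gain of the chain}

\begin{proof}[Proof of Theorem~\ref{upper}]
Constants now depend only on $a$. The kernel of $(A-\zeta)^{-1}$ is $G_{\mathbb Z}(x,y)$ at $\lambda=\zeta$. Every entry of every $G_I$ has modulus at most $1/|\mathrm{Im}\,\zeta|$. The polynomials $D_I$ have only real zeros, so $|D_I(\zeta)|\ge|D_I(\mathrm{Re}\,\zeta)|$.

Let $|x-y|>2P_{j+1}$. By (\ref{dense}) some block $sB_j$ lies strictly between $x$ and $y$. Then (\ref{through}) gives
\[
|G_{\mathbb Z}(x,y)|\le|\mathrm{Im}\,\zeta|^{-2}X_{B_j}(s\,\mathrm{Re}\,\zeta),\qquad0<|\mathrm{Im}\,\zeta|\le1 .
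\]
By (\ref{HS}) and (\ref{strength}), a smooth $h$ with compact support in $[\omega_i^2,\infty)$, $i<j$, satisfies
\begin{equation}\label{far}
|h(A)(x,y)|\lesssim\|h\|_{C^3}\,\e^{-\gamma_{ij}},\qquad|x-y|>2P_{j+1}.
\end{equation}

For nearby sites we use the inequality $|u_x|^2\le2\|u\|_2\langle Au,u\rangle^{1/2}$, which follows by summing the differences of $|u_n|^2$. By duality, if $|h|\le1$ and $h$ vanishes above $16\omega^2$, then $\|h(A)\delta_x\|_2\lesssim\omega^{1/2}$. Hence
\begin{equation}\label{near}
\|\one_{\{|n-x|\le\rho\}}h(A)\delta_x\|_1\lesssim(\rho\omega)^{1/2},\qquad\rho\ge1 .
\end{equation}

Fix $x$ and $t\ge2$. By (\ref{speed}) it suffices to estimate $C(t)\delta_x$ within distance $Vt$ of $x$. The spectrum of $A$ lies in $[0,4]$. On this interval, a smooth dyadic partition of unity gives
\[
\cos(t\sqrt\lambda)=h_*(\lambda)+\sum_\omega h_\omega(\lambda).
\]
Here $\omega$ runs over the $O(\log t)$ numbers $2^l/t\le2$, $l\ge0$, and all the functions are bounded by 1. The function $h_*$ vanishes above $4/t^2$. The function $h_\omega$ is supported in $[\omega^2,16\omega^2]$ and has $\|h_\omega\|_{C^3}\lesssim t^6$. By (\ref{near}), $h_*$ contributes $O(1)$.

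Given $\omega$, let $i\ge0$ be least with $\omega_i\le\omega$, and let $j>i$ be least with $\gamma_{ij}\ge8\log t$. Put $P_{-1}=1$. The minimality of $i$ gives $\omega P_{i-1}\lesssim1$, so $i\lesssim\log t$ by (\ref{lengths}). The minimality of $j$ gives $j\lesssim\log t$ and $P_{j-1}/P_{i+1}\lesssim(\log t)^2$. Using (\ref{lengths}) again,
\[
\omega P_{j+1}\lesssim\frac{P_{j+1}}{P_{j-1}}\cdot\frac{P_{j-1}}{P_{i+1}}\cdot\frac{P_{i+1}}{P_{i-1}}
\lesssim(\log t)^{24+2+24}.
\]
By (\ref{near}), the sites within $2P_{j+1}$ of $x$ contribute $O((\log t)^{25})$ to the norm of $h_\omega(A)\delta_x$. By (\ref{far}), the other sites within $Vt$ contribute $O(t\cdot t^6\cdot t^{-8})$.

Summing over $\omega$ gives $\|C(t)\delta_x\|_1\lesssim(\log t)^{26}$, uniformly in $x$. Times $t\le2$ are covered by (\ref{root}).
\end{proof}

\section{Literature review}\label{review}

The history of the mass--spring chain is told by Brillouin \cite{Br}. The $\ell^\infty$ point of view of Feintuch and Francis \cite{FF} was developed by Paunonen and Seifert \cite{PS} for chains of identical vehicles with internal dynamics.

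The work closest to ours is that of Lykov and Malyshev \cite{LM1,LM2}. For the chain with equal masses and springs, they show that bounded initial displacements can grow without bound, and they identify classes of initial data for which this does not happen. The rate in Example~\ref{uniform} also belongs to the maximum-norm theory of difference schemes with constant coefficients \cite{BTW}. Dudnikova \cite{Du} studies a uniform chain with defects, in weighted $\ell^2$ norms. Vaia \cite{Va} chooses the masses and springs of a finite chain so that a pulse passes perfectly from one end to the other. That is a requirement on one initial state at one time, whereas $\mu(T)$ concerns all bounded displacements at all times up to $T$. We know of no earlier proof of $\ell^\infty$ instability under (\ref{beta}) alone, and of no earlier chain satisfying (\ref{beta}) with polylogarithmic gain.

Several ideas in the proofs come from elsewhere. That a Lipschitz curve is nearly straight on most scales is the principle of quantitative differentiation; see Dorronsoro \cite{Do}. The continuity argument in the frequency is similar in spirit to the Nielsen--Ninomiya theorem \cite{NN}, which concerns translation-invariant lattices.

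Lemma~\ref{stack} is the quarter-wave stack of optics. Concatenating periodic cells so that each frequency falls in a gap of one of them is a device of Avila \cite{Av}. Lemma~\ref{thick} uses the fractional moment method of Aizenman and Molchanov \cite{AM}. Bounding transport by an integral of inverse transfer matrix norms, as we do in (\ref{far}), follows Damanik and Tcheremchantsev \cite{DT}.

Independent random masses also trap waves, but at a low frequency $\omega$ they do so only over distances of order $\omega^{-2}$ \cite{MI}. This is why our construction uses a separate family of mirrors on each scale.

\section{Conclusion}

For undamped nearest-neighbour chains with masses and springs bounded above and away from zero, the choice of state space decides the stability question. Released from rest, every such chain is stable in $\ell^2$ and none is stable in $\ell^\infty$. The $\ell^\infty$ formulation also distinguishes between designs: an arbitrarily small change in the masses can reduce the gain from $\sqrt T$ to a power of $\log T$.

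The exponents $1/4500$ and $26$ are far apart, and finding the best one remains open. We have also not treated springs that join more distant masses.

\end{document}
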